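# Companded Bipartite Randomized Response: Exactly Optimal Expected Error for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user holds an item of $\{1,\dots,N\}$ and must release a nearby item under $\epsilon$-Local Differential Privacy (LDP). For this task, Zhang, Zhu, Chen and Hu proposed Bipartite Randomized Response (BRR). They showed that its global expected error is asymptotically $(7e^{\epsilon/2}+9)/(4(e^{\epsilon/2}+1)^2)$ times that of Generalized Randomized Response (GRR). We determine the best ratio over all $\epsilon$-LDP mechanisms in closed form. It is strictly smaller for every $\epsilon>0$, and for large $N$ the error of BRR can even be lowered at all items at once.

We then remove the assumption of a uniform prior. For every $\epsilon$, we construct a mechanism that has the same error at all items and is minimax optimal, exactly on an interval and within an additive $1/2$ on $\{1,\dots,N\}$. Its error is given by an optimal stopping problem. For large $\epsilon$ this error is about $0.6003\,e^{-\epsilon/2}$ per unit length, while the worst-case error of BRR is about $e^{-\epsilon/2}$. Both optima belong to one family, Companded BRR, which contains a mechanism at least as accurate as any given $\epsilon$-LDP mechanism.

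## 1 Introduction

Differential privacy [4] limits what a released value can reveal about one person. In its local form [10], each user randomizes the data before anyone else sees it. The oldest local mechanism is Warner's randomized response [15]. Its extension GRR [9] gives weight $e^\epsilon$ to the true item and weight $1$ to every other item.

When items are numbers, a near miss is better than a distant one. The BRR mechanism of Zhang et al. [16] therefore gives weight $e^\epsilon$ to the $m$ items nearest to the true one. Let $Q_g$ be the expected distance between the true and released items, averaged over the true item. Their main result [16, Theorem 3] is

$$\lim_{N\to\infty}\frac{Q_g(\mathrm{BRR})}{Q_g(\mathrm{GRR})}=\frac{7e^{\epsilon/2}+9}{4(e^{\epsilon/2}+1)^2}.\tag{1}$$

This result and the work around it leave three gaps.

- Equation (1) describes one mechanism and comes with no lower bound. For a known prior, Ghazi et al. [6] compute an optimal mechanism by dynamic programming, which gives no formula for the optimal ratio.
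- BRR is never worse than GRR at any item. It is not clear whether another mechanism improves on BRR in the same sense.
- Without a prior, the relevant guarantee is the largest error over all items. Zheng et al. [17] optimize it within a class of piecewise mechanisms and arrive at the continuous version of BRR. To our knowledge, the optimum over all mechanisms has not been determined.

We close these gaps by following a two-level randomizer with a nondecreasing map. As in quantization theory [3], we call this map a *compander*, and we call the resulting mechanism *Companded BRR* (CBRR).

Our **main contributions** are the following.

- Every $\epsilon$-LDP mechanism is matched or beaten at all inputs by a CBRR (Theorem 1). For large $N$, BRR is strictly beaten at all inputs, so it is optimal under no prior (Theorem 2).

- We replace (1) by the optimal ratio (Theorem 3). Put $\theta=\operatorname{artanh}e^{-\epsilon/2}$. With the minimum on the left taken over all $\epsilon$-LDP mechanisms,
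$$\lim_{N\to\infty}\frac{\min_M Q_g(M)}{Q_g(\mathrm{GRR})}=\frac34\min_{n\ge1}\frac{n+2\sinh(\epsilon/2)\coth n\theta}{n+e^\epsilon-1}.$$

- We find the minimax error on an interval, and a mechanism attaining it, for every $\epsilon$ (Theorem 4). This is our main technical result. The optimal compander is given by the exit probabilities of a random walk. The value is elementary for $\epsilon\le0.64$, and we find its sharp constant as $\epsilon\to\infty$ (Theorem 5).

- On any bounded set of real numbers, we characterize how closely a prescribed profile of local errors can be met (Theorem 6).

**Roadmap.** Section 2 fixes notation. Section 3 constructs CBRR and proves its optimality. Section 4 treats other domains, Section 5 evaluates the formulas, and Section 6 discusses earlier work. Section 7 concludes. Two computational proofs are given in Appendix A.

## 2 Preliminaries

Throughout, $\epsilon>0$. Table 1 lists the recurring symbols.

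**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $s,\ t,\ q$ | $e^{\epsilon/2}$, $\ e^\epsilon-1$, $\ 1-e^{-\epsilon}$ (so $t=qe^\epsilon$) |
| $r_M(x)$ | local expected error of $M$ at input $x$ |
| $B,\ R$ | optimal average and worst-case errors per unit length |
| $a,\ \phi$ | width parameter and compander of CBRR |
| $J,\ D$ | $[-a-1,a+1]$ and $a+e^\epsilon$ |

### 2.1 Local Differential Privacy and Expected Error

**Definition 1.** A randomized mechanism $M$ with inputs in $\mathcal X\subseteq\mathbb R$ and real outputs is *$\epsilon$-LDP* if $\Pr[M(x)\in A]\le e^\epsilon\Pr[M(x')\in A]$ for all $x,x'\in\mathcal X$ and all Borel sets $A$.

All mechanisms below are $\epsilon$-LDP. The property is preserved by randomized processing of the input or the output, and by choosing among mechanisms with an independent coin.

The *local expected error* is $r_M(x)=\mathbb E|M(x)-x|$. On $\{1,\dots,N\}$ we write

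$$Q^{(k)}(M)=r_M(k),\qquad Q_g(M)=\frac1N\sum_kQ^{(k)}(M),\qquad Q_{\max}(M)=\max_kQ^{(k)}(M).$$

Thus $Q_{\max}$ is the largest expected error under any prior.

### 2.2 GRR and BRR

BRR releases each of the $m$ items nearest to the input with probability $e^\epsilon/(N+tm)$, and each other item with probability $1/(N+tm)$. The choice of $m$ in [16, Theorem 1] satisfies $m/N\to1/(s+1)$. GRR is the case $m=1$, for which

$$Q_g(\mathrm{GRR})=\frac{N^2-1}{3(N+t)}\sim\frac N3.\tag{2}$$

### 2.3 Design Consideration

It is convenient to work on $[-1,1]$. Let $2B$ and $2R$ be the infima, over mechanisms on $[-1,1]$, of $\frac12\int_{-1}^1r_M$ and $\sup r_M$ respectively. On an interval of length $L$, the corresponding infima are $LB$ and $LR$.

**Lemma 1.**

1) On a finite domain $\mathcal X$, the output of a mechanism can be moved into $\mathcal X$ without increasing any local error. The errors are unchanged if the output already lies in $[\min\mathcal X,\max\mathcal X]$.

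2) On $\{1,\dots,N\}$,
$$\Big|\min_MQ_g(M)-NB\Big|\le\frac14,\qquad NR-\frac12\le\min_MQ_{\max}(M)\le(N-1)R.$$

*Proof.* 1) Clip the output to $[\min\mathcal X,\max\mathcal X]$ and round it without bias to one of its two neighbors in $\mathcal X$. For $x\in\mathcal X$, the function $|x-\cdot|$ is affine between neighbors, so rounding preserves its expectation.

2) A mechanism on the items gives one on $[\frac12,N+\frac12]$ if the input is first rounded to the nearest item. This moves the input by at most $\frac12$, and by $\frac14$ on average, which proves both lower bounds.

For the upper bound on $Q_g$, run a mechanism for $[\frac12,N+\frac12]$ on a uniform point of $[k-\frac12,k+\frac12]$. For $Q_{\max}$, restrict a mechanism for $[1,N]$ to the integers. In both cases apply 1). ∎

To run a mechanism for $[-1,1]$ on the items, we identify $[1,N]$ affinely with $[-1,1]$ and round as in Lemma 1. Three questions remain.

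- Which family of mechanisms is sure to contain an optimal one?
- Which member minimizes the global expected error?
- Which member should be used when the prior is unknown?

## 3 Design of CBRR in the Equidistant Point Domain

### 3.1 Companded Bipartite Randomized Response (CBRR)

Fix $a\ge0$, and put $J=[-a-1,a+1]$ and $D=a+e^\epsilon$. A *compander* is a nondecreasing map $\phi:J\to[-1,1]$. A *window* is an interval $[z-1,z+1]$ with $|z|\le a$.

> **Algorithm 1: CBRR$(a,\phi)$**
>
> **Input:** $x\in[-1,1]$.
>
> 1. Choose a window $W$ minimizing $\int_W|x-\phi(v)|\,dv$.
> 2. Draw $V$ with density $e^\epsilon/(2D)$ on $W$ and $1/(2D)$ on $J\setminus W$.
>
> **Output:** $\phi(V)$.

The limit of BRR as $N\to\infty$ is the case $a=s$, $\phi(v)=v/(s+1)$.

### 3.2 Determining the Locally Optimal Window

Call $u_0\in J$ a *crossing point* for $x$ if $\phi\le x$ to its left and $\phi\ge x$ to its right. One exists because $\phi$ is monotone. The next lemma is an instance of the classical bathtub principle.

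**Lemma 2.** Let $u_0$ be a crossing point for $x$. There is a window $W\ni u_0$ such that
$$\int_W|x-\phi|\le\int_Jf\,|x-\phi|$$
for every measurable $f:J\to[0,1]$ with $\int_Jf=2$.

*Proof.* Put $g=|x-\phi|$, except that $g(u_0)=0$. Then $g$ is nonincreasing up to $u_0$ and nondecreasing afterwards. Let $\rho\ge0$ be the least number for which the interval $\{g\le\rho\}$ has length at least $2$. Its subinterval $\{g<\rho\}\cup\{u_0\}$ has length at most $2$. Choose an interval of length $2$ between the two, and let $W$ be its closure. Then $(f-\mathbf 1_W)(g-\rho)\ge0$ almost everywhere, and integration gives the claim. ∎

For a function $H$, define
$$(PH)(u)=\frac q2\Big[H\Big(\frac uq-1\Big)+H\Big(\frac uq+1\Big)\Big].$$
If $H$ is defined on $J$, then $PH$ is defined on $[-qa,qa]$. The operator $P$ preserves convexity and the $1$-Lipschitz property, and it commutes with the reflection $u\mapsto-u$.

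**Theorem 1.**

1) CBRR$(a,\phi)$ is $\epsilon$-LDP.

2) For every $\epsilon$-LDP mechanism $M$ on $\mathcal X\subseteq[-1,1]$, some CBRR has local error at most $r_M(x)$ at every $x\in\mathcal X$.

3) If $H$ is any primitive of $\phi$, the local error of CBRR$(a,\phi)$ is
$$r(x)=\frac{H(a+1)+H(-a-1)}{2D}+\frac{e^\epsilon}{D}\Big[\max_{u\in J}\big(xu-H(u)\big)-\max_{|u|\le qa}\big(xu-PH(u)\big)\Big].\tag{3}$$

*Proof.* 1) For every input, the density of $V$ lies between $1/(2D)$ and $e^\epsilon/(2D)$ on $J$.

2) By the definition of CBRR,
$$2D\,r(x)=\int_J|x-\phi|+t\min_W\int_W|x-\phi|.\tag{4}$$

Clip the outputs of $M$ to $[-1,1]$, and let $\nu_x$ be the law of $M(x)$. Fix an input $x_0$, let $p_x=d\nu_x/d\nu_{x_0}$, and let $p$ be the essential supremum of the family $\{p_x\}$. Privacy gives $p_x\le p\le e^\epsilon p_x$ almost everywhere. Hence the measure $\mu=e^{-\epsilon}p\,\nu_{x_0}$ satisfies
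$$\mu\le\nu_x\le e^\epsilon\mu\qquad\text{for all }x.$$

The mass of $\mu$ lies in $[e^{-\epsilon},1]$. It is not $1$, since otherwise $p_x=e^{-\epsilon}p$ for all $x$, contrary to the definition of $p$. So it equals $(a+1)/(a+e^\epsilon)$ for some $a\ge0$. Let $\phi$ be the quantile function of $\mu$, scaled so that it carries the measure $dv/(2D)$ on $J$ to $\mu$.

Write $\nu_x=(1+tf_x)\mu$ with $0\le f_x\le1$. Since $\nu_x$ has mass $1$ and $D=a+1+t$, we have $\int_Jf_x\circ\phi=2$. Moreover,
$$2D\,r_M(x)=\int_J|x-\phi|+t\int_J(f_x\circ\phi)\,|x-\phi|.$$
Lemma 2 and (4) now give $r(x)\le r_M(x)$.

3) The function $G(v)=H(v)-xv$ is convex and is minimal at a crossing point $u_0$. For $[\alpha,\beta]\subseteq J$,
$$\int_\alpha^\beta|x-\phi|=G(\alpha)+G(\beta)-2\min_{[\alpha,\beta]}G\le G(\alpha)+G(\beta)-2G(u_0),$$
with equality if $u_0\in[\alpha,\beta]$. By Lemma 2, some optimal window contains $u_0$. Therefore
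$$\min_W\int_W|x-\phi|=\min_{|z|\le a}\big[G(z-1)+G(z+1)\big]-2G(u_0),\tag{5}$$
and every minimizer $z$ on the right is the center of an optimal window. We also have
$$\int_J|x-\phi|=H(a+1)+H(-a-1)-2G(u_0)$$
and
$$t\,[G(z-1)+G(z+1)]=2e^\epsilon\,[PH(qz)-xqz].$$
Substituting these three identities into (4) gives (3). ∎

In BRR the compander is linear. This restriction has a cost under every prior.

**Theorem 2.** For every $\epsilon>0$ there are $\eta>0$ and $N_0$ such that, for $N\ge N_0$, some CBRR satisfies
$$Q^{(k)}(\mathrm{CBRR})\le(1-\eta)\,Q^{(k)}(\mathrm{BRR})\qquad\text{for all }k=1,\dots,N.$$

The proof is in Appendix A.1. Widening the window of BRR lowers the error to first order everywhere except at the midpoint and the two endpoints. Mixing in a three-output mechanism with small probability handles those three points.

### 3.3 Determining the Globally Optimal Compander

Ghazi et al. [6] showed that randomized response on bins is optimal for a known prior. For the uniform prior we find the bins, their number and the error. The proof is self-contained.

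**Theorem 3.** Let $\theta=\operatorname{artanh}e^{-\epsilon/2}$ and
$$B_n=\frac{n+2\sinh(\epsilon/2)\coth n\theta}{4(n+t)},\qquad n=1,2,\dots$$
Then $B=\min_nB_n$, and the minimum is attained at the least $n$ with $t\sinh^2n\theta\ge n+e^\epsilon$. For this $n$, an optimal mechanism on $[-1,1]$ rounds the input to the nearest of the points
$$y_j=\frac{\sinh\big((2j-n-1)\theta\big)}{\cosh\theta\,\sinh n\theta},\qquad j=1,\dots,n,\tag{6}$$
and applies GRR on these points. Consequently, for every $\epsilon>0$,
$$\lim_{N\to\infty}\frac{\min_MQ_g(M)}{Q_g(\mathrm{GRR})}=3B<\frac{7e^{\epsilon/2}+9}{4(e^{\epsilon/2}+1)^2}.\tag{7}$$

The mechanism in the theorem is a CBRR with $a=n-1$ and a compander made of $n$ steps of length $2$.

*Proof.* **Step 1: a fixed number of points.** For $-1\le y_1\le\dots\le y_n\le1$, let $F_n(y)$ be the average of $\sum_j|x-y_j|+t\min_j|x-y_j|$ over $x\in[-1,1]$. Rounding followed by GRR on these points has average error $F_n(y)/(n+t)$. Integration gives
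$$F_n(y)=\frac12\sum_{j=1}^n(1+y_j^2)+\frac t4\big[(1+y_1)^2+(1-y_n)^2\big]+\frac t8\sum_{j=1}^{n-1}(y_{j+1}-y_j)^2.$$

The right side is a strictly convex quadratic on $\mathbb R^n$. Put $y_0=-2-y_1$ and $y_{n+1}=2-y_n$. Its gradient vanishes exactly when
$$y_{j-1}+y_{j+1}=(2+4/t)\,y_j,\qquad j=1,\dots,n.$$
Since $\sinh^2\theta=1/t$, we have $2+4/t=2\cosh2\theta$. Formula (6), extended to $j=0$ and $j=n+1$, satisfies this recurrence and both boundary conditions. Its points $y_1,\dots,y_n$ are increasing and lie in $(-1,1)$, because $-y_1=y_n<(y_n+y_{n+1})/2=1$.

At its minimizer, a quadratic equals its constant term plus half its linear term. Here these terms are $(n+t)/2$ and $-t(y_n-y_1)/2$. Also
$$y_n=\frac{\sinh(n-1)\theta}{\cosh\theta\,\sinh n\theta}=1-\tanh\theta\coth n\theta,\qquad t\tanh\theta=2\sinh(\epsilon/2).$$
Hence
$$\min F_n=\frac{n+t-ty_n}2=2(n+t)B_n.\tag{8}$$

**Step 2: the number of points.** By (8),
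$$4B_n=1-\frac{t\sinh(n-1)\theta}{(n+t)\cosh\theta\,\sinh n\theta}.$$
The identity $\sinh(n-1)\theta\,\sinh(n+1)\theta=\sinh^2n\theta-1/t$ shows that $B_{n+1}\ge B_n$ if and only if $t\sinh^2n\theta\ge n+e^\epsilon$. The function $v\mapsto t\sinh^2v\theta-v-e^\epsilon$ is convex, negative at $0$ and unbounded above on $v>0$, so it changes sign there exactly once. This identifies the minimizing $n$.

**Step 3: the lower bound.** By Theorem 1, it suffices to consider CBRR$(a,\phi)$. For $\omega\in[0,2)$, let $n(\omega)\ge1$ be the number of points of $-a-1+\omega+2\mathbb Z$ in $J$, and let $y_j(\omega)$ be their images under $\phi$, in order. A given window contains exactly one of these points for almost every $\omega$. So (4) gives
$$2D\,r(x)\ge\int_0^2\Big[\sum_j|x-y_j(\omega)|+t\min_j|x-y_j(\omega)|\Big]d\omega.$$
Average over $x$ and use (8). Since $\int_0^2(n(\omega)+t)\,d\omega=2D$, the average error is at least $2\min_nB_n$.

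The equality in (7) follows from Lemma 1 and (2). The strict inequality follows from Theorem 2 and (1). ∎

As $\epsilon\to0$, the ratio $3B$ tends to $3/4$, while (1) tends to $1$. As $\epsilon\to\infty$, the optimal $n$ satisfies $\sinh n\theta\to1$, so
$$3B\sim\tfrac34\big(\sqrt2+\ln(1+\sqrt2)\big)e^{-\epsilon/2}\approx1.7217\,e^{-\epsilon/2}.$$
The corresponding constant in (1) is $7/4$.

### 3.4 Determining the Optimal Compander without a Prior

Formula (3) suggests how to make the local error constant: choose $H$ with $H=PH$ on $[-qa,qa]$. We obtain such an $H$ from an optimal stopping problem.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put
$$S_i=\sum_{j=1}^iq^{j-1}\xi_j,\qquad T_i=\sum_{j=1}^iq^{j-1}.$$
All stopping times $\tau$ refer to this sequence of signs and are almost surely finite. For $a\ge0$, define
$$\gamma(a)=\sup_{\tau\ge1}\frac{\mathbb E(S_\tau-a)^+}{\mathbb E\,T_\tau},\qquad R(a)=\frac{a+1+2t\gamma(a)}{2(a+e^\epsilon)}.\tag{9}$$
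The function $\gamma$ is nonincreasing and $1$-Lipschitz. It vanishes for $a\ge e^\epsilon$, and there $R(a)$ is increasing. So $R(a)$ attains its minimum.

We also use the walk
$$U_0=u,\qquad U_i=U_{i-1}/q+\xi_i.$$
It satisfies $q^iU_i=u+qS_i$ and $PH(u)=q\,\mathbb EH(U_1)$. At each step, $|U_i|$ grows by at least $1$ with probability at least $1/2$, so the walk leaves every bounded interval almost surely. Stop it at the first $i\ge0$ with $U_i\notin[-qa,qa)$, and set
$$\phi_a(u)=2\Pr[\text{the walk from }u\text{ stops at a point}\ge qa]-1.\tag{10}$$

**Theorem 4.** For every $\epsilon>0$,
$$R=\min_{a\ge0}R(a).$$
If $a$ is a minimizer, CBRR$(a,\phi_a)$ has local error exactly $2R$ at every $x\in[-1,1]$. On $\{1,\dots,N\}$ it has local error exactly $(N-1)R$ at every item, while every $\epsilon$-LDP mechanism has error at least $NR-\frac12$ at some item.

*Proof.* We begin with an identity. The martingale $S_i$ is bounded, so $\mathbb ES_\tau=0$. Also $|S-a|=a-S+2(S-a)^+$ and $1-q^\tau=e^{-\epsilon}T_\tau$. For the walk from $U_0=-qa$ and any real $h$, it follows that
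$$\mathbb E\big[q^\tau(|U_\tau|+h)\big]-(qa+h)=e^{-\epsilon}\big[2t\,\mathbb E(S_\tau-a)^+-h\,\mathbb ET_\tau\big].\tag{11}$$

**Step 1: a mechanism with constant error $2R(a)$.** Fix any $a\ge0$, put $h=2t\gamma(a)$, and define on $\mathbb R$
$$H(u)=\sup_{\tau\ge0}\mathbb E\big[q^\tau(|U_\tau|+h)\big]=\sup_{\tau\ge0}\mathbb E\big[|u+qS_\tau|+hq^\tau\big].$$
The second expression shows that $H$ is even, convex and $1$-Lipschitz. Conditioning on $\xi_1$ shows that the supremum over $\tau\ge1$ equals $PH(u)$. Hence
$$H(u)=\max\{|u|+h,\ PH(u)\}.$$

By the choice of $h$, and because $1\le\mathbb ET_\tau\le e^\epsilon$, the supremum of (11) over $\tau\ge1$ is $0$. Thus $PH(\pm qa)=qa+h$. As $PH$ is $1$-Lipschitz, $PH(u)\ge|u|+h$ for $|u|\le qa$, and the reverse inequality holds for $|u|\ge qa$. Therefore
$$H(u)=PH(u)\quad(|u|\le qa),\qquad H(u)=|u|+h\quad(|u|\ge qa).\tag{12}$$

Let $H'$ be the right derivative. By (12), it equals $1$ for $u\ge qa$ and $-1$ for $u<-qa$. In between it satisfies $H'(u)=\mathbb EH'(U_1)$. Optional stopping gives $H'=\phi_a$. So $\phi_a$ is a compander with primitive $H$.

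Let $|x|\le1$. By the second part of (12), the maximum of $xu-H(u)$ over $J$ is attained in $[-qa,qa]$. By the first part, the bracket in (3) then vanishes. Hence
$$r(x)=\frac{a+1+h}D=2R(a).$$

**Step 2: no compander does better.** Suppose that CBRR$(a,\phi)$ has local error at most $2L$ on all of $[-1,1]$. We show that $L\ge R(a)$. Let $H$ now be the primitive of $\phi$ with $H(a+1)+H(-a-1)=4DL$. By (3),
$$\max_{u\in J}\big(xu-H(u)\big)\le\max_{|u|\le qa}\big(xu-PH(u)\big)\qquad(|x|\le1).\tag{13}$$

We draw two consequences. First, at any $u\in[-qa,qa]$ the convex $1$-Lipschitz function $PH$ has a supporting line with some slope $x\in[-1,1]$. For this $x$, the right side of (13) equals $xu-PH(u)$, so
$$PH(u)\le H(u).$$
Second, for $x=\pm1$ both maxima in (13) are attained at endpoints, so
$$PH(\pm qa)\le qa+H\big(\pm(a+1)\big)-(a+1).$$

Put $\bar H(u)=\frac12(H(u)+H(-u))$ and $h=\bar H(a+1)-(a+1)=2DL-a-1$. Averaging the inequalities above gives
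$$P\bar H\le\bar H\ \text{ on }[-qa,qa],\qquad P\bar H(\pm qa)\le qa+h.$$
Extend $\bar H$ by $|u|+h$ outside $J$. The extension is $1$-Lipschitz, so $\bar H(u)\ge|u|+h$ everywhere. For $|u|\ge qa$, the Lipschitz property of $P\bar H$ gives $P\bar H(u)\le|u|+h\le\bar H(u)$. Thus $P\bar H\le\bar H$ on all of $\mathbb R$.

It follows that $q^i\bar H(U_i)$ is a supermartingale. It is bounded because $q^iU_i$ is bounded. For $U_0=-qa$ and every $\tau\ge1$,
$$\mathbb E\big[q^\tau(|U_\tau|+h)\big]\le\mathbb E\big[q^\tau\bar H(U_\tau)\big]\le\mathbb E\big[q\bar H(U_1)\big]=P\bar H(-qa)\le qa+h.$$
By (11), this says $h\ge2t\gamma(a)$, which is $L\ge R(a)$.

Steps 1 and 2, together with Theorem 1, give $R=\min_aR(a)$. The statements for $\{1,\dots,N\}$ follow from Lemma 1. ∎

The window of the optimal mechanism is explicit. Given $x$, take a crossing point $u\in[-qa,qa]$ of $\phi_a$. By (5) and (12), the window centered at $u/q$ is optimal.

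### 3.5 Explicit Formulas for the Worst-Case Error

As $N\to\infty$, the worst-case error of BRR per unit length tends to $1/(s+1)$; see (15) below. We compare this value with $R$.

**Theorem 5.**

1) For every $\epsilon>0$,
$$R\le\frac12-\frac q4-\frac{q^3}{4(2+q)},$$
with equality when $\epsilon\le0.64$.

2) For every $\epsilon>0$,
$$R\le\frac12-\frac{t}{2(e^\epsilon+1+\sqrt2\,s)}<\frac12-\frac{t}{2(e^\epsilon+1+2s)}=\frac1{s+1}.$$

3) As $\epsilon\to\infty$, $R=\kappa e^{-\epsilon/2}+O(e^{-\epsilon})$, where
$$\kappa=\min_{\alpha>0}\Big(\frac\alpha2+\frac{e^{-\alpha^2}}{2\sqrt\pi\operatorname{erf}\alpha}\Big)\approx0.6003.$$

The proof is in Appendix A.2. Part 1 uses two stopping rules of at most four steps, part 2 uses a second moment bound, and part 3 uses a normal approximation.

The questions of Section 2.3 now have the following answers.

- The CBRR family suffices, because it matches every mechanism at every input.
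- For the global error, the optimal compander is a staircase with the levels (6).
- For an unknown prior, the optimal compander is (10). The resulting error is the same under every prior.

## 4 Exploring the Scenarios of CBRR

### 4.1 CBRR in a Continuous Domain

On an interval of length $L$, no discretization is needed. Theorems 3 and 4 give the exact optimal errors $LB$ and $LR$.

Privacy depends only on the two density levels of $V$, so it is unaffected by approximate evaluation of the compander. For example, the released value $\phi_a(V)$ can be estimated from $\ell$ independent runs of the walk in (10). On $[-1,1]$ this adds at most $\ell^{-1/2}$ to the error.

### 4.2 CBRR in a General Domain

Let $\mathcal X$ be any nonempty subset of $[-1,1]$, and let $b:\mathcal X\to\mathbb R$ be a bounded target profile of local errors. For $a\ge0$, define an operator on continuous functions on $J$ by
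$$(\mathcal T_aH)(u)=\sup_{x\in\mathcal X}\ \min_{|v|\le qa}\big\{x(u-v)+PH(v)-e^{-\epsilon}D\,b(x)\big\}.$$

**Theorem 6.** The operator $\mathcal T_a$ is a contraction with factor $q$ in the supremum norm. Let $H_a$ be its fixed point and put $\delta(a)=\big(H_a(a+1)+H_a(-a-1)\big)/(2D)$. Then
$$\inf_M\ \sup_{x\in\mathcal X}\big[r_M(x)-b(x)\big]=\inf_{a\ge0}\delta(a),$$
and CBRR$(a,H_a')$ has local error at most $b+\delta(a)$ on $\mathcal X$.

*Proof.* The function $\mathcal T_aH$ is a finite-valued supremum of affine functions with slopes in $[-1,1]$, so it is convex and $1$-Lipschitz. The operator is monotone and satisfies $\mathcal T_a(H+c)=\mathcal T_aH+qc$ for constants $c$. Hence it is a contraction, and $H_a'$ is a compander.

Let $H$ be a primitive of a compander. The inequality $H\ge\mathcal T_aH$ says that the bracket in (3) is at most $e^{-\epsilon}Db(x)$ for all $x\in\mathcal X$. So it is equivalent to
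$$r(x)-b(x)\le\frac{H(a+1)+H(-a-1)}{2D}\qquad(x\in\mathcal X).\tag{14}$$
Taking $H=H_a$ proves the upper bound.

Conversely, given CBRR$(a,\phi)$, choose the primitive $H$ for which the right side of (14) equals $\sup_x[r(x)-b(x)]$. Then $H\ge\mathcal T_aH$, and iteration gives $H\ge H_a$. So this supremum is at least $\delta(a)$. Theorem 1 extends the bound to all mechanisms. ∎

With $b=0$ and $N$ equidistant points, Theorem 6 characterizes the minimax error for each finite $N$, without the additive slack of Theorem 4.

## 5 Numerical Evaluations

Table 2 evaluates the formulas proved above; it does not report experiments. Entries marked $\le$ use the better of the two upper bounds in Theorem 5.

**Table 2: BRR and the optimum as $N\to\infty$**

| $\epsilon$ | Global ratio, BRR | Global ratio, optimal | Optimal $n$ | $Q_{\max}/N$, BRR | $Q_{\max}/N$, optimal |
|---|---|---|---|---|---|
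| $0.5$ | 0.8620 | 0.7139 | 2 | 0.4378 | 0.3953 |
| $1$ | 0.7320 | 0.6405 | 2 | 0.3775 | $\le0.3180$ |
| $2$ | 0.5068 | 0.4685 | 3 | 0.2689 | $\le0.2275$ |
| $4$ | 0.2157 | 0.2078 | 7 | 0.1192 | $\le0.0943$ |
| $\to\infty$ | $1.75/s$ | $1.7217/s$ | $0.8814\,s$ | $1/s$ | $0.6003/s$ |

The global error falls by 25% as $\epsilon\to0$. As $\epsilon\to\infty$ it falls by about 1.6%, and Theorem 3 shows that no larger gain is possible. In the same limit, the worst-case error falls by about 40% and exceeds the optimal global error by only 4.6%.

## 6 Related Work

### 6.1 Optimal LDP Mechanisms

Kairouz et al. [9] showed that mechanisms with two weight levels are optimal for a broad class of utilities. Ghazi et al. [6] proved that randomized response on bins is optimal for regression losses under a known prior. The form of the mechanism in Theorem 3 is therefore theirs, and our contribution there is the explicit solution. Their theorem does not identify a least favorable prior or a minimax mechanism. On a fixed finite domain, the minimax problem can be solved numerically as a linear program.

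A parallel line of work requires unbiased reports and measures squared error. Baek et al. [1] compute certified numerical bounds for its minimax value. Park et al. [12] determine that value for $\epsilon\le0.712$, also by a mechanism with constant error. Theorem 4 concerns absolute error, imposes no unbiasedness, and holds for every $\epsilon$.

### 6.2 Window Mechanisms and Proof Tools

A density that is high on a sliding window and low elsewhere appears in the Piecewise Mechanism [14], the Square Wave mechanism [11] and BRR [16]. Zheng et al. [17] derive the continuous limit of BRR as a worst-case optimum within their piecewise class, conditional on a numerically supported hypothesis. Theorem 5 shows that this mechanism is not minimax among all mechanisms for any $\epsilon>0$. Likewise, Theorem 2 shows that the prior-independent optimality discussed in [16] does not extend to the class of all mechanisms.

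Extracting a common measure from all output laws, as in Theorem 1, is akin to the blanket decomposition of Balle et al. [2]. The ratio in (9) has the form of a Gittins index [7], and the supermartingale argument in Theorem 4 is standard in optimal stopping [13]. The new step is formula (3), which turns the design of the mechanism into a stopping problem.

## 7 Conclusion

We determined the smallest global expected error and the smallest worst-case expected error for releasing a bounded number under $\epsilon$-LDP. Both are strictly below those of BRR for every $\epsilon$, and both are attained by a two-level randomizer followed by a compander.

The global optimum is elementary for all $\epsilon$. For $\epsilon>0.64$, we have the exact worst-case optimum in the form (9), but no elementary expression. Our arguments use the order of the real line, and they do not cover higher dimensions.

## Appendix A Proofs

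### A.1 Proof of Theorem 2

For $0<w<1$, let $M_w$ be the following mechanism on $[-1,1]$. Its density is proportional to $e^\epsilon$ on the subinterval of length $2w$ formed by the points nearest to $x$, and to $1$ elsewhere. With $d=(|x|+w-1)^+$, its local error and the derivative of that error are
$$r_w(x)=\frac{1+x^2+t(w^2+d^2)}{2(1+tw)},\qquad \partial_wr_w(x)=\frac{t\,\big(w+d-r_w(x)\big)}{1+tw}.$$
Both are jointly continuous in $(w,x)$.

Let $w_0=1/(s+1)$, so that $1+tw_0=s$. Then
$$r_{w_0}(x)=w_0+\frac{x^2+td^2}{2s},\qquad r_{w_0}(0)=\frac1{s+1},\qquad \max r_{w_0}=r_{w_0}(\pm1)=\frac2{s+1}.\tag{15}$$
Let $x_k\in[-1,1]$ correspond to item $k$. Since $m/N\to w_0$, comparison with Riemann sums gives
$$\max_k\Big|\frac{2\,Q^{(k)}(\mathrm{BRR})}{N-1}-r_{w_0}(x_k)\Big|\to0.\tag{16}$$

Write $g(x)$ for $\partial_wr_w(x)$ at $w=w_0$. By (15),
$$g(x)=-\frac t{2s^2}\big(x^2+td^2-2sd\big).$$
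If $d=0$, the expression in parentheses is $x^2$. If $d>0$, then $|x|=d+sw_0$, and the expression is $s^2(d-w_0)^2=s^2(1-|x|)^2$. Thus $g\le0$, with equality only at $-1,0,1$.

Since $s>1$, we can choose $c$ with
$$\frac1{(s+1)^2}<c<\min\Big\{\frac1{2(s+1)},\ \frac1{e^\epsilon+2}\Big\}.$$
Define a mechanism $A$ as follows. With probability $c(e^\epsilon+2)$, it rounds $x$ to the nearest of $-1,0,1$ and applies GRR on these points. Otherwise it outputs $0$. Its local error is continuous, and
$$r_A(0)=2c<r_{w_0}(0),\qquad r_A(\pm1)=1-ct<1-\frac t{(s+1)^2}=r_{w_0}(\pm1).$$

So $r_A-r_{w_0}$ is negative on a neighborhood of $\{-1,0,1\}$, and $g$ is bounded above by a negative constant outside that neighborhood. For a small $\beta>0$, the continuous function $\psi=g+\beta(r_A-r_{w_0})$ is therefore negative on all of $[-1,1]$.

Run $A$ with probability $\beta\delta$ and $M_{w_0+\delta}$ otherwise. As $\delta\downarrow0$, this mixture has local error $r_{w_0}+\delta\psi+o(\delta)$, uniformly in $x$. For a fixed small $\delta$, its error is at most $(1-2\eta)r_{w_0}$ for some $\eta>0$. By Theorem 1, some CBRR satisfies the same bound. Since $r_{w_0}\ge w_0>0$, Lemma 1 and (16) complete the proof. ∎

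### A.2 Proof of Theorem 5

We use (9) in the form
$$R(a)=\frac12-t\,\frac{1/2-\gamma(a)}{a+e^\epsilon}.\tag{17}$$

Start the walk at $U_0=-qa$. Call $\tau\ge1$ an *exit rule* if $|U_i|\le qa$ for $i<\tau$ and $|U_\tau|\ge qa$. Let $h=2t\gamma(a)$ and let $H$ be as in (12). Then $q^iH(U_i)$, stopped at an exit rule, is a bounded martingale. Hence
$$\mathbb E\big[q^\tau(|U_\tau|+h)\big]=qa+h.\tag{18}$$
By (11), every exit rule attains the supremum defining $\gamma(a)$.

**Part 1.** Take $a_0=(1+q)/(1+q^2)$, for which $0\le a_0-1\le qa_0\le1$. If $\xi_1=-1$, then $U_1=-a_0-1$. If $\xi_1=1$, then $U_1=1-a_0$ and $U_2\in\{qa_0,\ qa_0-2\}$. This gives two exit rules.

- The rule $\tau_1$ stops at time $1$ if $\xi_1=-1$, and at time $2$ otherwise. It has $\mathbb ET_{\tau_1}=1+q/2$ and $\Pr[U_{\tau_1}>0]=1/4$.
- The rule $\tau_2$ agrees with $\tau_1$, except that when $U_2=qa_0$ it continues with the mirror image of $\tau_1$. It has $\mathbb ET_{\tau_2}=(1+q/2)(1+q^2/4)$ and $\Pr[U_{\tau_2}>0]=3/16$.

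Using $\tau_1$, we obtain
$$\gamma(a_0)=\frac{(1+q-a_0)/4}{1+q/2}=\frac{q^2a_0}{2(2+q)},\qquad \lambda:=\frac{1/2-\gamma(a_0)}{a_0+e^\epsilon}=\frac{(1-q)(2+q+q^2)}{4(2+q)}.$$
Since $t(1-q)=q$, the value $R(a_0)=\frac12-t\lambda$ is the stated upper bound.

For the lower bound, note that $S_\tau>a_0$ if and only if $U_\tau>0$, and that
$$(S-a)^+\ge(S-a_0)^+-(a-a_0)\mathbf 1\{S>a_0\}.$$
Applying this to $\tau_1$ and $\tau_2$ gives, for all $a\ge0$ and $j=1,2$,
$$\gamma(a)\ge\gamma(a_0)-\lambda_j(a-a_0),\qquad \lambda_1=\frac1{2(2+q)},\quad\lambda_2=\frac3{2(2+q)(4+q^2)}.$$

We always have $\lambda\le\lambda_1$. The inequality $\lambda\ge\lambda_2$ is equivalent to
$$2-4q+2q^2-5q^3-q^5\ge0.$$
This polynomial is decreasing, and it is positive at $q=0.473>1-e^{-0.64}$. So for $\epsilon\le0.64$, $\lambda$ is a convex combination of $\lambda_1$ and $\lambda_2$. Then
$$\tfrac12-\gamma(a)\le\tfrac12-\gamma(a_0)+\lambda(a-a_0)=\lambda(a+e^\epsilon),$$
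and (17) gives $R(a)\ge R(a_0)$ for all $a\ge0$.

**Part 2.** Let $z=1/(1+\sqrt2\,s)$ and $a=(1-z^2)/(2z)$. For all real $S$,
$$(S-a)^+\le\frac{(S+z)^2}{4(a+z)}=\frac{z\,(S+z)^2}{2(1+z^2)}.$$
For $\tau\ge1$, optional stopping gives
$$\mathbb E(S_\tau+z)^2=\mathbb E\sum_{j\le\tau}q^{2(j-1)}+z^2\le(1+z^2)\,\mathbb ET_\tau.$$
Hence $\gamma(a)\le z/2$. The claim follows from (17) and
$$\frac{a+e^\epsilon}{1-z}=\frac{1+z}{2z}+\frac{e^\epsilon}{1-z}=e^\epsilon+1+\sqrt2\,s.$$

**Part 3.** Let $S_\infty=\lim_iS_i$ and $\Psi(u)=\mathbb E|u+qS_\infty|$. The function $\Psi$ is even and convex, and its right derivative is $\Psi'(u)=2\Pr[qS_\infty\le u]-1$. Conditioning on $\xi_1$ gives $P\Psi=\Psi$, so $q^i\Psi(U_i)$ is a bounded martingale.

Let $\tau$ be the first $i\ge1$ with $|U_i|\ge qa$. This is an exit rule with $qa\le|U_\tau|\le a+1$. Equation (18) and optional stopping for $\Psi$ give
$$(qa+h)(1-\mathbb Eq^\tau)=\mathbb E\big[q^\tau(|U_\tau|-qa)\big],$$
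$$\Psi(qa)(1-\mathbb Eq^\tau)=\mathbb E\big[q^\tau\big(\Psi(|U_\tau|)-\Psi(qa)\big)\big].$$
By convexity of $\Psi$, it follows that
$$\Psi'(qa)\,(qa+h)\le\Psi(qa)\le\Psi'(a+1)\,(qa+h).\tag{19}$$

We use two published estimates. Let $X_j$ be finitely many independent centered variables with total variance $\sigma^2$, and let $F$ be the distribution function of $\sum_jX_j/\sigma$. Put $\Lambda=\sigma^{-3}\sum_j\mathbb E|X_j|^3$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem [5] gives $\|F-\Phi\|_\infty\le C\Lambda$ for an absolute constant $C$. Goldstein [8] gives $\|F-\Phi\|_1\le\Lambda$.

Apply both to $X_j=q^j\xi_j$ and pass to the infinite sum. Here
$$\sigma^2=\frac{q^2}{1-q^2}=\frac{s^2}2+O(1),\qquad\Lambda\le\frac1\sigma.$$
Let $a=\alpha s$. Uniformly for $\alpha\in[\frac14,2]$ and $u\in[qa,a+1]$, we obtain
$$\Psi'(u)=\operatorname{erf}\alpha+O(1/s),\qquad\Psi(u)=s\Big(\alpha\operatorname{erf}\alpha+\frac{e^{-\alpha^2}}{\sqrt\pi}\Big)+O(1).$$
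Substituting into (19) and then into (9) gives
$$2t\gamma(\alpha s)=\frac{s\,e^{-\alpha^2}}{\sqrt\pi\operatorname{erf}\alpha}+O(1),\qquad R(\alpha s)=\frac{K(\alpha)}s+O(s^{-2}),\tag{20}$$
where $K(\alpha)$ is the function minimized in the definition of $\kappa$.

It remains to exclude other values of $\alpha$. We have $K(0.8)<0.61$. Since $\sqrt\pi\operatorname{erf}\alpha\le2\alpha$, the second term of $K$ is at least $e^{-1/16}>0.9$ for $\alpha\le\frac14$. Also $K\ge1$ for $\alpha\ge2$. So $K$ attains its minimum in $[\frac14,2]$.

For $a\ge2s$, (9) gives $R(a)\ge1/(s+2)$. For $a\le s/4$, monotonicity of $\gamma$ and (20) give
$$R(a)\ge\frac{t\,\gamma(s/4)}{s/4+e^\epsilon}\ge\frac{0.9-o(1)}s.$$
Thus for large $\epsilon$, every minimizer of $R(a)$ lies in $[s/4,2s]$, and (20) yields $R=\kappa/s+O(s^{-2})$. ∎
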